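\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{How Closely Can a Network Track a Moving Source\\ Without Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents in $\R^d$ that follow the minimisers of a field using only its values. The field drifts by at most $\eta_0$ per step, has an $L$-Lipschitz gradient, and satisfies the Polyak-\L{}ojasiewicz inequality with constant $\mu$. The bound of Michael, Manzie, Wood, Zelazo and Shames on the squared tracking error contains a term larger than $\kappa\eta_0/\mu$, where $\kappa=L/\mu$, however many agents are used. We give a distributed law which, up to a constant depending on $d$, replaces $\kappa$ by an explicit function of $\kappa$ and the communication graph. On a complete graph this function has order $1+\sqrt\kappa/n$ in the plane and equals $1+\kappa/n^{2/(d-1)}$ for $d\ge3$. We also prove lower bounds for all distributed laws. They match up to constants for every connected graph when $d=2$, up to a cubed logarithm for every connected graph when $d=3$, and up to constants for graphs of bounded diameter when $d\ge4$.
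\end{abstract}

\section{Introduction}

In source seeking, mobile sensors must find the extremum of a field that they can measure only where they stand. If the field keeps changing, some tracking error persists. A designer then needs to know how small this error can be made, and how much is gained by adding sensors or communication links.

For a single agent, the usual approach is to imitate gradient descent. Finite differences are used for time-varying costs in~\cite{shames}, and online gradient methods are analysed under the Polyak-\L{}ojasiewicz (PL) inequality in~\cite{kim}. Direct search methods for drifting nonconvex costs, with stationarity guarantees, are given in~\cite{robert1,robert2}. For strongly convex costs in infinite dimension, matching upper and lower tracking bounds are proved in~\cite{madden}. For static PL functions of unrestricted dimension, gradient descent cannot be accelerated~\cite{yue}.

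Networks are commonly used to estimate a gradient from simultaneous samples~\cite{ogren,brinon}. The work closest to ours is that of Michael et al.~\cite{michael}, whose assumptions on the field we adopt. They add to the field a formation potential, which is assumed to dominate the squared gradient estimation error. Their main theorem bounds half the asymptotic squared distance to the minimisers of the resulting composite function $\hat f_k$ by
\begin{equation}\label{eq:old}
\frac{\limsup_k \hat f_k^*}{\mu'}+\frac{\eta_0+\eta^*}{\alpha\mu\mu'},\qquad \alpha<\frac1L,\quad 0<\mu'<\mu .
\end{equation}
Here $\eta_0$ and $\eta^*$ bound the drift of the field and of its minimum value. The second term exceeds $\kappa\eta_0/\mu$, where $\kappa=L/\mu$, for every network.

A separate line of work shows that stationary points of a static function can be found faster in low dimension, by sampling surfaces that the gradient flow must cross~\cite{vavasis,bubeck,hollender}. Grids of such surfaces are queried in parallel in~\cite{zhou}. Recently, Ou, Paudice and Wang~\cite{ou} showed that deterministic methods cannot improve the query exponent of gradient descent for $d\ge4$, leaving $d=3$ open. We borrow two ideas from these papers: trapping the flow, and hiding a descending path from the queries. Their results do not give tracking bounds, since a drifting minimiser can leave a trap and a hard instance must remain hard after an arbitrarily long period of observation.

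\paragraph*{Contributions}
Let $b(t)$ be the smallest number of agents in any $t$-hop neighbourhood of the graph, and define
\begin{equation}\label{eq:T}
T:=\min_{t\in\{1,2,\dots\}}\ t\left(1+\frac{\kappa}{(t\,b(t))^{2/(d-1)}}\right).
\end{equation}
With constants depending only on the dimension,
\begin{itemize}
\item we give a distributed law whose squared tracking error is $O(T\eta_0/\mu)$, where $T\le1+\kappa$ always, and $T=O(\sqrt\kappa)$ in the plane even for one agent;
\item we measure the error to the minimisers of the field itself, and need no assumption on a formation potential or on the number and placement of neighbours;
\item we prove that no distributed law has a smaller order of error in the plane, on any connected graph, even with randomisation and exact gradient sensors;
\item we prove the same for $d=3$ up to a factor $\log^3(2T)$, and for $d\ge4$ up to the diameter of the graph.
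\end{itemize}
To our knowledge, neither the upper nor the lower bounds were previously known.

Section~\ref{sec:prob} fixes the model. Section~\ref{sec:upper} presents the law and its guarantee, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} evaluates the bounds on standard graphs, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}

There are $n\ge1$ agents with positions $x_k^{(i)}\in\R^d$, $d\ge2$, and single integrator dynamics
\[
x^{(i)}_{k+1}=x^{(i)}_k+p^{(i)}_k .
\]
They communicate over a graph $\mathcal G$. Let $\mathcal N^{(i)}(t)$ be the set of agents within $t$ hops of $i$, including $i$, so that $b(t)=\min_i|\mathcal N^{(i)}(t)|$. Let $D=\max\{1,\operatorname{diam}\mathcal G\}$.

\begin{assum}\label{a:graph}
The graph $\mathcal G$ is fixed, undirected and connected.
\end{assum}

The field at step $k$ is $f_k:\R^d\to\R$, with minimum value $f_k^*$ and non-empty minimiser set $\X_k$. We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, and $a_+=\max\{a,0\}$. A sequence of fields is \emph{admissible} if it satisfies the next three assumptions for all $k\ge0$.

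\begin{assum}[Lipschitz gradient]\label{a:lip}
The function $f_k$ is differentiable and $\nabla f_k$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[PL inequality]\label{a:pl}
For all $x$, $\frac12\|\nabla f_k(x)\|^2\ge\mu(f_k(x)-f_k^*)$, where $0<\mu\le L$.
\end{assum}
\begin{assum}[Bounded drift]\label{a:drift}
For all $x$, $|f_{k+1}(x)-f_k(x)|\le\eta_0$ and $|f^*_{k+1}-f^*_k|\le\eta^*$, where $\eta_0>0$ and $\eta^*\ge0$.
\end{assum}

\begin{defn}
Under a \emph{distributed law}, at step $k$ agent $i$ reads $f_k(x^{(i)}_k)$, exchanges one round of messages with its neighbours, and then chooses $p^{(i)}_k$. Messages and inputs are arbitrary measurable functions of the agent's own history. The agents share a clock and a coordinate frame, and know $\mathcal G,L,\mu,\eta_0,\eta^*$. A randomised law may also use a common random seed.
\end{defn}

\begin{prob}
Determine the infimum $M_*$ of the constants $M$ for which some distributed law achieves, on every admissible sequence,
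\[
\limsup_{k\to\infty}\ \max_i\ \dist(x^{(i)}_k,\X_k)\le M\qquad\text{almost surely.}
\]
\end{prob}

The problem posed in~\cite{michael} is to find one such constant $M$.

\section{Cooperative Grid Search}\label{sec:upper}

In this section the agents repeatedly sample the walls of a small grid and recentre the grid at the lowest sample. We first consider one function $f$ satisfying Assumptions~\ref{a:lip}--\ref{a:pl}, with minimiser set $\X$, and put
\[
\psi(x):=\sqrt{2(f(x)-f^*)/\mu}.
\]
The following facts are known; see~\cite{karimi} for the length estimate and~\cite{boumal,thoma} for connectedness results. We include a proof under our exact hypotheses.

\begin{lem}\label{lem:flow}
Every solution of $\dot\xi=-\nabla f(\xi)$ converges to a point of $\X$. If $x'$ lies on the trajectory from $x$, or is its limit, then $\|x-x'\|\le\psi(x)-\psi(x')$. In particular $\dist(x,\X)\le\psi(x)$. Every sublevel set of $f$ is connected.
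\end{lem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

For a length $\rho>0$ and an integer $q\ge1$, define a box, its walls and a stencil by
\[
Q=[-2\rho,2\rho]^d,\qquad
\Sigma=\{x\in Q\mid x_j\in\rho\mathbb Z\text{ for some }j\},\qquad
\mathcal S=\Sigma\cap\tfrac\rho q\mathbb Z^d .
\]
The walls cut $Q$ into open cubes of side $\rho$, called \emph{cells}. The stencil has at most $5d(4q+1)^{d-1}\le d5^dq^{d-1}$ points.

\begin{lem}\label{lem:grid}
Let $c\in\R^d$ and $\underline\psi=\min_{c+\Sigma}\psi$.
\begin{enumerate}
\item[(a)] $\min_{c+\mathcal S}\psi^2\le\underline\psi^2+d\kappa\rho^2/(4q^2)$.
\item[(b)] If $c+Q$ contains no minimiser, then $\underline\psi\le\psi(c)-2\rho$.
\item[(c)] If $c+Q$ contains a point $z$ with $\psi(z)<\underline\psi$, then all $c'\in c+\Sigma$ and $x^*\in\X$ satisfy
\[
\|x^*-c'\|_\infty\le\rho+\psi(c')-\underline\psi .
\]
\end{enumerate}
\end{lem}
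\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

Part (b) gives descent while the source is outside the box. Part (c) covers a source hidden in a narrow well between the walls. The agents may never obtain a low reading in that case, but the lowest sample lies next to the correct cell.

We now distribute the sampling. Let $t$ attain the minimum in~\eqref{eq:T}. Choose a maximal set of \emph{roots} that are pairwise more than $2t$ hops apart. Assign each agent to its nearest root, breaking ties by the smallest index, and call the resulting classes \emph{teams}. A team contains the $t$-hop neighbourhood of its root, so it has at least $b(t)$ members. By maximality each member is within $2t$ hops of its root, and a shortest path to that root stays in the team. Each team therefore has diameter at most $4t$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
q=\lfloor(t\,b(t))^{1/(d-1)}\rfloor,\qquad P=(d5^d+4)t,\qquad \sigma=\sqrt{4P\eta_0/\mu},\\
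\rho=\sigma\min\Big\{1,\frac{2q}{\sqrt{d\kappa}}\Big\},\qquad R=\frac{\sigma^2}{\rho}.
\end{gathered}
\end{equation}
Since $|\mathcal S|\le d5^dt\,b(t)$, a team can visit the whole stencil in $d5^dt$ steps. Each team runs Algorithm~\ref{alg} from any agreed point $c_0$. \emph{Epoch} $l$ consists of the steps $lP<k\le(l+1)P$.

\begin{algorithm}[ht]
\caption{Distributed Grid Search (one team)}\label{alg}
\begin{algorithmic}
\For{$l=0,1,2,\dots$}
\State For $d5^dt$ steps, measure the points of $c_l+\mathcal S$ by a fixed schedule.
\State For $4t$ steps, relay within the team the lowest known pair (reading, stencil index).
\State Set $c_{l+1}$ to the point with the lowest pair, and discard the readings.
\EndFor
\State Agents that are not measuring in epoch $l$ wait anywhere in $c_l+Q$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{a:graph}--\ref{a:drift}, Algorithm~\ref{alg} satisfies, for every agent $i$ and every step $k$ in epoch $l$,
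\begin{equation}\label{eq:finite}
\dist(x^{(i)}_k,\X_k)\le(4\sqrt d+2)R+\big(\sqrt\kappa\,\dist(c_0,\X_0)-l\rho\big)_+ .
\end{equation}
Consequently, after finitely many steps every agent satisfies
\begin{equation}\label{eq:upper}
\dist(x^{(i)}_k,\X_k)^2\le \overline C_d\,\frac{T\eta_0}{\mu},\qquad \overline C_d=4d(d5^d+4)(4\sqrt d+2)^2 .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{rem}
On a complete graph with $n\ge d5^d$, one may instead take $q=\lfloor(n/(d5^d))^{1/(d-1)}\rfloor$ and $P=1$, and~\eqref{eq:finite} holds with the same proof. The agents then keep a rigid formation, whose centre moves to the agent with the lowest reading. This uses only the current readings of neighbours, as in~\cite{michael}, and attains the order in~\eqref{eq:upper} when $d\ge3$.
\end{rem}

\begin{rem}
The improvement over~\eqref{eq:old} is in the dependence on $\kappa$ and on the network, for fixed $d$. The constant $\overline C_d$ is large and has not been optimised. Unlike the law of~\cite{michael}, Algorithm~\ref{alg} uses memory, relaying and the value of $\eta_0$, and its transient is linear in the initial distance. We do not address collisions.
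\end{rem}

\section{Lower Bounds on the Tracking Error}\label{sec:lower}

We construct fields that look like a moving cone wherever the agents measure them. A narrow trench runs from the apex of the cone along the path that the apex is about to take, and the minimisers lie far along this trench. Write $x=(u,y)\in\R\times\R^{d-1}$. Let $r(s)=(1+s^2)^{1/4}$, and let $h(s)=s^2/2$ on $[0,1]$ and $h(s)=s-\frac12$ for $s\ge1$.

\begin{lem}\label{lem:trench}
There are constants $C_0,\tau_0\ge2$ with the following property. Let $N\ge\tau_0$, let $\gamma:\R\to\R^{d-1}$ be $\frac1{12}$-Lipschitz with $\gamma(0)=0$, and put
\[
B_\tau(x)=h\big(\|x-(\tau,\gamma(\tau))\|\big)+\frac{(\|x\|-2N)_+^2}{2N}.
\]
There are functions $G^A_\tau:\R^d\to\R$, for $A\in\{4,64\}$ and $\tau\in\{0\}\cup[\tau_0,N]$, such that $G_0^A=B_0$ and
\begin{enumerate}
\item[(a)] $G^A_\tau$ has minimum value $0$, a $C_0$-Lipschitz gradient, and PL constant $1/(C_0N)$;
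\item[(b)] $|G^A_\tau-G^A_{\tau'}|\le C_0|\tau-\tau'|$ everywhere;
\item[(c)] for $\tau\ge\tau_0$, $G^A_\tau=B_\tau+\tau/8$ outside the closed set
\[
\mathcal K_\tau=\{(u,y)\mid \tau-\tau_0/2\le u\le2\tau,\ \|y-\gamma(u)\|\le C_0\,r(u-\tau)\};
\]
\item[(d)] the minimiser sets of $G^4_N$ and $G^{64}_N$ are at least $N/40$ apart.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:trench}.
\end{proof}

By (c), a measurement made at distance $s$ ahead of the apex misses the trench provided that the path later avoids it by a multiple of $\sqrt s$. The path must be chosen without knowing the future measurements. This is an evasion game reminiscent of Conway's angel problem~\cite{conway}. We solve it with a multiscale random path, in the spirit of~\cite{bpp,bubeck}, and the method of conditional expectations~\cite{erdos}. Define
\[
\omega_2(H)=\sqrt H,\qquad \omega_3(H)=\log_2^3(2H),\qquad \omega_d(H)=1\quad(d\ge4).
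\]

\begin{lem}\label{lem:evade}
There is $\epsilon_d>0$ such that the following holds for all integers $H,m\ge1$ and all $\beta>0$ with $m\beta^{d-1}\omega_d(H)\le\epsilon_d$. Suppose that at each time $k\in\{0,\dots,H-1\}$ at most $m$ obstacles $(u,y)$ with $\frac12\le u-k\le2H$ are announced. There is a map with finite range, from lists of announcements to $1$-Lipschitz paths $\bar\gamma:\R\to\R^{d-1}$ with $\bar\gamma(0)=0$, such that
\begin{enumerate}
\item[(a)] $\|\bar\gamma(u)-y\|>\beta\sqrt{u-k}$ for every obstacle $(u,y)$ announced at time $k$;
\item[(b)] for each $u_0$, the value $\bar\gamma(u_0)$ depends only on announcements made at times $k<u_0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:evade}.
\end{proof}

Over $H$ steps an agent can hear only from its $H$-hop neighbourhood. Hiding the trench from that neighbourhood gives the converse to Theorem~\ref{thm:upper}.

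\begin{thm}\label{thm:lower}
For each $d\ge2$ there is $\underline C_d>0$ such that, for every graph satisfying Assumption~\ref{a:graph} and all $\kappa\ge2$, $\eta_0>0$, $\eta^*\ge0$,
\[
\frac{\underline C_d}{\Xi}\,\frac{T\eta_0}{\mu}\le M_*^2\le\overline C_d\,\frac{T\eta_0}{\mu},
\qquad
\Xi=\begin{cases}1,&d=2,\\ \log_2^3(2T),&d=3,\\ D,&d\ge4.\end{cases}
\]
The lower bound remains valid if each agent also measures $\nabla f_k(x^{(i)}_k)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Below, $\asymp$ means equality up to factors depending only on $d$.

\begin{cor}\label{cor}
Let $\mathcal G$ be complete and $\kappa\ge2$. Then
\[
M_*^2\asymp\frac{\eta_0}\mu\Big(1+\frac{\sqrt\kappa}{n}\Big)\quad(d=2),\qquad
M_*^2\asymp\frac{\eta_0}\mu\Big(1+\frac{\kappa}{n^{2/(d-1)}}\Big)\quad(d\ge4),
\]
and the second formula holds for $d=3$ up to a factor $\log_2^3(2+2\kappa/n)$. In every fixed dimension $d\ge2$, the ratio $\mu M_*^2/\eta_0$ stays bounded as $\kappa\to\infty$ if and only if $\kappa^{(d-1)/2}/n$ stays bounded.
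\end{cor}
\begin{proof}
Here $b(t)=n$ and $D=1$. For $d=2$, $T=\min_t(t+\kappa/(n^2t))\asymp1+\sqrt\kappa/n$. For $d\ge3$ the minimum in~\eqref{eq:T} is at $t=1$. The last claim follows because $T/\Xi$ is bounded exactly when $T$ is.
\end{proof}

\section{Examples}\label{sec:ex}

A ring has $b(t)\asymp\min\{t,n\}$, and a square lattice graph has $b(t)\asymp\min\{t^2,n\}$. Substituting into~\eqref{eq:T} gives Table~\ref{tab}. The corresponding factor in~\eqref{eq:old} is at least $\kappa$ in every case.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Communication graph & $d=2$ & $d=3$\\
\hline
Single agent & $\kappa^{1/2}$ & $\kappa$\\
Ring & $\kappa^{1/4}+\kappa^{1/2}/n$ & $\kappa^{1/2}+\kappa/n$\\
Square lattice & $\kappa^{1/6}+\kappa^{1/2}/n$ & $\kappa^{1/3}+\kappa/n$\\
Complete & $1+\kappa^{1/2}/n$ & $1+\kappa/n$\\
\hline
\end{tabular}
\caption{Order of $T$. The entries give the optimal squared error in units of $\eta_0/\mu$, up to constants for $d=2$ and up to $\log^3(2T)$ for $d=3$.}\label{tab}
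\end{table}

In each network the squared error first falls in proportion to $1/n$, and then reaches a floor set by communication delay. For example, a ring in the plane gains only a constant factor from agents beyond the first $\kappa^{1/4}$, whatever law it uses.

\section{Conclusion}\label{sec:conc}

Under the field assumptions of~\cite{michael}, sampling the walls of a grid gives squared tracking error $O(T\eta_0/\mu)$. This order is optimal for every connected network in the plane, and for networks of bounded diameter when $d\ge4$. We have not removed the logarithmic gap for $d=3$ or the factor $D$ for $d\ge4$. Our lower bounds concern errors that recur infinitely often, so randomised laws may still do better in expectation or on time average.

\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

As $\nabla f$ is Lipschitz, the trajectory $\xi_x(s)$ from $x$ exists for all $s\ge0$ and is continuous in $x$. Minimisers are fixed points. Elsewhere the PL inequality reads $\|\nabla f\|\ge\mu\psi$, so
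\[
\frac{d}{ds}\psi(\xi_x)=-\frac{\|\nabla f(\xi_x)\|^2}{\mu\psi(\xi_x)}\le-\|\dot\xi_x\|\le-\mu\psi(\xi_x).
\]
Integrating gives the length estimate. It also gives convergence to a minimiser $\pi(x)$, with $\|\xi_x(s)-\pi(x)\|\le e^{-\mu s}\psi(x)$. Thus $\pi$ is a locally uniform limit of continuous maps, and $\X=\pi(\R^d)$ is connected. Every point of a sublevel set is joined to $\X$, inside that set, by its trajectory.\qed

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

Translate so that $c=0$.

(a) Let $x\in\Sigma$ attain $\underline\psi$. Round each coordinate at random to an adjacent multiple of $\rho/q$, preserving its mean. Coordinates that are already such multiples do not move, so the result $Y$ lies in $\mathcal S$. Since $\mathbb EY=x$, Assumption~\ref{a:lip} gives
\[
\mathbb Ef(Y)\le f(x)+\tfrac L2\,\mathbb E\|Y-x\|^2\le f(x)+\frac{Ld\rho^2}{8q^2}.
\]
Subtract $f^*$ and multiply by $2/\mu$. This rounding argument is also used in~\cite{ou}.

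(b) The trajectory from $0$ leaves $Q$, so it meets $\partial Q\subset\Sigma$ at a point $x'$ with $\|x'\|\ge2\rho$. By Lemma~\ref{lem:flow}, $\underline\psi\le\psi(x')\le\psi(0)-2\rho$.

(c) The set $\{\psi\le\psi(z)\}$ is connected, contains $z$ and $\X$, and misses $\Sigma$. It therefore lies in the cell containing $z$. The trajectory from $c'$ starts outside this open cell and converges to a point inside it. It meets the boundary of the cell at some $x'\in\Sigma$. Then $\|c'-x'\|\le\psi(c')-\underline\psi$ by Lemma~\ref{lem:flow}, and $\|x'-x^*\|_\infty\le\rho$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a team, and let $\psi_k$ be the function $\psi$ of $f_k$. Note that $\rho\le\sigma\le R$. The first bound in Assumption~\ref{a:drift} implies $|f^*_{k+1}-f^*_k|\le\eta_0$. Hence
\begin{equation}\label{eq:psidrift}
|\psi_k^2-\psi_{k'}^2|\le\sigma^2\qquad\text{whenever }|k-k'|\le P .
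\end{equation}
Let $\underline\psi_l=\min_{c_l+\Sigma}\psi_{lP}$. Readings in epoch $l$ differ from the values of $f_{lP}$ by at most $P\eta_0$, so $f_{lP}(c_{l+1})\le\min_{c_l+\mathcal S}f_{lP}+2P\eta_0$. By~\eqref{eq:par}, the error term in Lemma~\ref{lem:grid}(a) is at most $\sigma^2$. Therefore
\begin{equation}\label{eq:step}
\psi_{lP}(c_{l+1})^2\le\underline\psi_l^2+2\sigma^2,\qquad
\psi_{(l+1)P}(c_{l+1})^2\le\underline\psi_l^2+3\sigma^2 .
\end{equation}

Call epoch $l$ \emph{locked} if $c_l+Q$ contains a point $z$ with $\psi_{lP}(z)\le\sigma$. We claim that each epoch is locked or satisfies
\begin{equation}\label{eq:inv}
\psi_{lP}(c_l)\le\max\{3R,\ \psi_0(c_0)-l\rho\}.
\end{equation}
This is clear for $l=0$. Assume the claim for $l$, and consider three cases.
\begin{enumerate}
\item Suppose $\underline\psi_l\le2R$. Then~\eqref{eq:step} gives $\psi_{(l+1)P}(c_{l+1})\le\sqrt7R\le3R$.
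\item Suppose $\underline\psi_l>2R$ and epoch $l$ is locked. Then Lemma~\ref{lem:grid}(c) applies, and~\eqref{eq:step} gives $\psi_{lP}(c_{l+1})-\underline\psi_l\le\sigma^2/\underline\psi_l\le\rho/2$. Thus $\X_{lP}\subset c_{l+1}+Q$. By~\eqref{eq:psidrift}, $\psi_{(l+1)P}\le\sigma$ on $\X_{lP}$, so epoch $l+1$ is locked.
\item Suppose $\underline\psi_l>2R$ and epoch $l$ is not locked. Then~\eqref{eq:inv} holds and $c_l+Q$ contains no minimiser of $f_{lP}$. By~\eqref{eq:step} and Lemma~\ref{lem:grid}(b),
\[
\psi_{(l+1)P}(c_{l+1})\le\underline\psi_l+\frac{3\sigma^2}{2\underline\psi_l}\le\psi_{lP}(c_l)-2\rho+\tfrac34\rho ,
\]
so~\eqref{eq:inv} holds for $l+1$.
\end{enumerate}
This proves the claim.

In a locked epoch, Lemma~\ref{lem:flow} gives $\dist(c_l,\X_{lP})\le2\sqrt d\rho+\sigma$. In every epoch, therefore,
\[
\dist(c_l,\X_{lP})\le(2\sqrt d+1)R+(\psi_0(c_0)-l\rho)_+ .
\]
During epoch $l$ each agent is within $2\sqrt d\rho$ of $c_l$. Each point of $\X_{lP}$ is within $\sigma$ of $\X_k$, by~\eqref{eq:psidrift} and Lemma~\ref{lem:flow}. Assumption~\ref{a:lip} gives $\psi_0(c_0)\le\sqrt\kappa\dist(c_0,\X_0)$, and~\eqref{eq:finite} follows. Finally $2q\ge(t\,b(t))^{1/(d-1)}$, so
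\[
R^2=\frac{4P\eta_0}{\mu}\max\Big\{1,\frac{d\kappa}{4q^2}\Big\}\le4d(d5^d+4)\frac{T\eta_0}{\mu},
\]
which yields~\eqref{eq:upper}.\qed

\section{Proof of Lemma~\ref{lem:trench}}\label{app:trench}

Let $s_0=2^{20}$, and let $\tau_0\ge2(s_0+1)$ be a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $\tau_0$. Fix $A$ and $\tau\in[\tau_0,N]$, and write $s=u-\tau$, $r=r(s)$, $a=(\tau,\gamma(\tau))$ and $B=B_\tau$. The gradient of $B$ is $2$-Lipschitz.

\paragraph{Centre line.}
Take a smooth probability density $\varphi$ supported in $[-1,1]$, and let $\Gamma(u,\lambda)=\int\gamma(u+\lambda\xi)\varphi(\xi)\,d\xi$ for $\lambda>0$. The first partial derivatives of $\Gamma$ have norm at most $\frac1{12}$. Moving one derivative onto the kernel bounds the second derivatives by $C/\lambda$. Put $g(u)=\Gamma(u,r(u-\tau))$. Since $r\ge1$, $|r'|\le1/(2r)$ and $|r''|\le C/r$,
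\begin{equation}\label{eq:g}
\|g-\gamma\|\le\frac r{12},\qquad\|g'\|\le\frac18,\qquad\|g''\|\le\frac Cr,\qquad\|\partial_\tau g\|\le\frac1r .
\end{equation}
With $z=y-g(u)$ and $\zeta=g(u)-\gamma(\tau)$, we have
\begin{equation}\label{eq:zeta}
x-a=(s,z+\zeta),\qquad\|\zeta\|\le|s|/8+1/12 .
\end{equation}

\paragraph{Depth.}
Let $s_1=\tau/A-s_0$, which exceeds $s_0$ when $\tau_0$ is large, and set
\[
w_0(s)=(\tau-A|s-s_1|)_+,\qquad w(s)=\tfrac12\int_{s-1}^{s+1}w_0 .
\]
Then $|w-w_0|\le A/2$ and $(s-s_1)w'(s)\le0$. The derivative $w'$ is bounded by $A$ and is $A$-Lipschitz, so $w\ge0$ gives $(w')^2\le2Aw$. Also $|w'|=A$ wherever $w>s_0$ and $|s-s_1|\ge1$. Finally,
\begin{equation}\label{eq:w}
w\le\tau,\qquad w\le A(s+s_0+1)_+\le Cr^2,\qquad w=0\ \text{ for }s+s_0\ge2\tau/A+1 .
\end{equation}

\paragraph{The field, and part (c).}
On the open set $\Omega=\{\|z\|^2<w\}$ put $\theta=\|z\|^2/w$ and $W=w(1-\theta)^2$. Put $W=0$ elsewhere. With $\Lambda=\tau/4$, define
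\[
F=B-W,\qquad G=G^A_\tau=\Lambda\,h\big((1+F/\Lambda)_+\big).
\]
Where $F\ge0$, and in particular outside $\Omega$, we have $G=F+\tau/8$. By~\eqref{eq:g} and~\eqref{eq:w}, points of $\Omega$ satisfy $\tau-s_0-1<u<3\tau/2$ and $\|y-\gamma(u)\|\le Cr$. This proves (c).

For large $\tau_0$ these bounds also give $\|x\|\le\frac{13}8\tau+C\sqrt\tau\le2N$ on $\Omega$. Hence, on $\Omega$ and with $e=(1,g'(u))$,
\begin{equation}\label{eq:der}
\nabla B=\frac{x-a}{\max\{1,\|x-a\|\}},\qquad e^T\nabla W=(1-\theta^2)w',\qquad\nabla_yW=-4(1-\theta)z .
\end{equation}
The unit ball about $a$ lies in $\Omega$, because $\|z\|\le2$ and $w\ge s_0$ there.

\paragraph{Smoothness.}
On $\Omega$,
\[
\nabla W=(1-\theta^2)\nabla w-2(1-\theta)\nabla\|z\|^2 .
\]
The gradients of $w$ and $\|z\|^2$ have norm at most $C\sqrt w$ there, so $\|\nabla\theta\|\le C/\sqrt w$. Their second derivatives are bounded almost everywhere, since $\|z\|\|g''\|\le C\sqrt w/r\le C$. Thus $\nabla W$ is locally $C$-Lipschitz on $\Omega$.

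Moreover $\|\nabla W\|\le C(1-\theta)\sqrt w=C\sqrt W$ on $\Omega$, and $W$ is continuous on $\R^d$. It follows that $\sqrt W$ is Lipschitz, and that $W$ is continuously differentiable with zero gradient outside $\Omega$. Splitting any segment at its first and last points outside $\Omega$ shows that $\nabla W$ is globally $C$-Lipschitz.

Now $\nabla G=\min\{1,(1+F/\Lambda)_+\}\nabla F$ is locally Lipschitz. Almost everywhere, its derivative is bounded by $C+\|\nabla F\|^2/\Lambda$ on $\{F<0\}\subset\Omega$ and by $C$ elsewhere. Since $\|\nabla F\|^2\le C\tau$ on $\Omega$, the gradient of $G$ is $C$-Lipschitz.

\paragraph{Slope in the trench.}
We show that
\begin{equation}\label{eq:slope}
\|\nabla F\|\ge\tfrac15\qquad\text{on }\Omega\cap\{F>-\Lambda\}.
\end{equation}
As $\|e\|\le\frac98$, it is enough to show that $|e^T\nabla F|\ge\frac14$ or $\|\nabla_yF\|\ge\frac14$. Let $\delta=\max\{|s|,\|z\|\}$. If $\delta\ge1$, then~\eqref{eq:zeta} gives $\|\zeta\|\le\delta/4$ and $\max\{1,\|x-a\|\}\le2\delta$. By~\eqref{eq:der},
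\begin{align}
\|z\|=\delta\ge1\quad&\Longrightarrow\quad z^T\nabla_yF/\|z\|\ge z^T\nabla_yB/\|z\|\ge\tfrac38,\label{eq:side}\\
|s|=\delta\ge1\quad&\Longrightarrow\quad\sign(s)\,e^T\nabla B\ge\frac{\delta-\frac18\cdot\frac54\delta}{2\delta}\ge\tfrac38.\label{eq:along}
\end{align}
The following cases cover $\Omega$.
\begin{enumerate}
\item Suppose $w\le s_0$. Then $|s-s_1|\ge\tau/A-s_0/2$, so $s\le-s_0/2$ or $s\ge s_1$. In both cases $sw'\le0$ and $|s|\ge s_0/2\ge\|z\|$. By~\eqref{eq:der} and~\eqref{eq:along}, $\sign(s)\,e^T\nabla F\ge\frac38$.
\item Suppose $w>s_0$, $\theta\le\frac14$ and $|s-s_1|\ge1$. Then $|e^T\nabla F|\ge\frac{15}{16}A-\frac98>2$.
\item Suppose $w>s_0$, $\theta\le\frac14$ and $|s-s_1|<1$. Then $W\ge\frac9{16}(\tau-2A)$. Also $|s|\le\tau/4$, so $B\le\|x-a\|\le\frac9{32}\tau+\sqrt\tau+1$. For large $\tau_0$ this gives $F\le-\Lambda$, so such points are excluded from~\eqref{eq:slope}.
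\item Suppose $w>s_0$, $\theta>\frac14$ and $(1-\theta)\|z\|\ge\frac12$. Then $\|\nabla_yF\|\ge2-1=1$.
\item Suppose $w>s_0$, $\theta>\frac14$ and $(1-\theta)\|z\|<\frac12$. Then $\|z\|>2^9$ and $1-\theta<2^{-10}$, so $|e^T\nabla W|\le2A\cdot2^{-10}\le\frac18$. Either~\eqref{eq:side} applies, or~\eqref{eq:along} gives $|e^T\nabla F|\ge\frac14$.
\end{enumerate}
This proves~\eqref{eq:slope}. Case 3 contains the point $s=s_1$, $z=0$. Hence $G$ has minimum value $0$, attained exactly on $\{F\le-\Lambda\}$.

\paragraph{PL inequality.}
Where $-\Lambda<F<0$, \eqref{eq:slope} gives
\[
\|\nabla G\|^2\ge\frac{(1+F/\Lambda)^2}{25}=\frac{2G}{25\Lambda}.
\]
Now suppose $F\ge0$, and put $\varrho=(\|x\|-2N)_+$. Since $\|a\|\le2N$,
\[
G\le4N+\varrho+\frac{\varrho^2}{2N}+\frac N8\le5N\Big(1+\frac{\varrho^2}{N^2}\Big).
\]
Inside $\Omega$ we have $\varrho=0$ and $\|\nabla G\|\ge\frac15$. Outside $\Omega$, $\nabla G$ is the unit vector along $x-a$ plus a vector of length $\varrho/N$ along $x$. These have non-negative inner product, so $\|\nabla G\|^2\ge1+\varrho^2/N^2$. In all cases $\|\nabla G\|^2\ge G/(125N)$. The last computation also applies to $B_0$ outside the unit ball, and inside that ball $\|\nabla B_0\|^2=2B_0$. This completes (a).

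\paragraph{Part (b).}
Fix $x$ and vary $\tau\in[\tau_0,N]$. Almost everywhere $|\partial_\tau B|\le2$ and $|\partial_\tau w|\le A+2$. The function $W$ is continuous in $\tau$. Where it is positive,
\[
|\partial_\tau W|\le|\partial_\tau w|+4\|z\|\|\partial_\tau g\|\le C .
\]
The partial derivatives of $G$ with respect to $F$ and $\Lambda$ lie in $[0,1]$, so $G$ is $C$-Lipschitz in $\tau$. For $\tau'=0$, use $|G-B_\tau-\tau/8|\le W\le\tau$ and $|B_\tau-B_0|\le2\tau$.

\paragraph{Part (d).}
Since $B\ge0$, a minimiser has $w\ge W\ge\tau/4$. By~\eqref{eq:w}, it satisfies $s+s_0\ge\tau/16-1$ if $A=4$, and $s+s_0\le\tau/32+1$ if $A=64$. At $\tau=N$ the gap is at least $N/32-2\ge N/40$.\qed

\section{Proof of Lemma~\ref{lem:evade}}\label{app:evade}

\paragraph{A random path.}
Let $J=\lfloor\log_2(4H)\rfloor$. An obstacle $(u,y)$ announced at time $k$ has \emph{level} $j\in\{0,\dots,J\}$ if $2^{j-1}\le u-k<2^j$. It is \emph{located} at $u$, and it is \emph{hit} if (a) fails for it.

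Put $\lambda_j=2^j/16$. Level $j$ has two \emph{layers} of blocks: the intervals $[i\lambda_j,(i+1)\lambda_j)$, $i\in\mathbb Z$, and their translates by $\lambda_j/2$. For a block $I$, let $\Delta_I(u)=\dist(u,\R\setminus I)$. Define
\[
\bar\gamma=\sum_{j=0}^J\alpha_j\sum_{I\text{ of level }j}U_I\Delta_I,\qquad
\alpha_j=\frac{\nu^j}{2Z},\qquad Z=\sum_{j=0}^J\nu^j,\qquad\nu=2^{(3-d)/(2d)},
\]
where each $U_I$ lies in the unit ball of $\R^{d-1}$. Each layer contributes an $\alpha_j$-Lipschitz function, so $\bar\gamma$ is $1$-Lipschitz.

Let $\varrho_j=64\beta2^{-j/2}/\alpha_j$. Let $\mathcal U$ be the intersection of the unit ball with a cubic lattice. By comparing volumes, we can take the lattice so fine that, for each $j\le J$, every ball of radius $\varrho_j$ contains at most a fraction $(2\varrho_j)^{d-1}$ of $\mathcal U$. Order $\mathcal U$ with $0$ first.

Initially let the $U_I$ be independent and uniform on $\mathcal U$. For every $u$, some block $I$ of level $j$ has $\Delta_I(u)\ge\lambda_j/4$. Given all other coefficients, hitting an obstacle of level $j$ located at $u$ confines this $U_I$ to a ball of radius $\varrho_j$. Thus, whatever the coefficients of levels above $j$, that obstacle is hit with probability at most $(2\varrho_j)^{d-1}$.

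\paragraph{Fixing the coefficients.}
Process the layers one at a time, from level $J$ down to level $0$. For a block $I$ in the current layer, of level $j$, consider the obstacles of level at least $j$ located in $I$. Their expected number of hits, with the later layers still random, depends on the current layer only through $U_I$. Fix $U_I$ to be the first element of $\mathcal U$ that minimises this expectation. The minimum is at most the average, so the expectation for this block does not increase.

Blocks disjoint from $[0,3H]$ contain no obstacles and receive $U_I=0$. Hence only finitely many paths can result.

\paragraph{Part (a).}
For an interval $E$, let $\Phi_j(E)$ be the expected number of hits among obstacles of level at least $j$ located in $E$, once levels $J,\dots,j$ are fixed. Put $\Phi_{J+1}=0$. Fix $u_0$, and let $E_j=[u_0-2^j/4,\,u_0+2^j/4]$ for $j\ge-1$.

The blocks of one layer of level $j$ that meet an interval lie within distance $\lambda_j$ of it. Enlarging $E_{j-1}$ twice by $\lambda_j$ gives $E_j$. Summing over blocks for each of the two layers therefore yields
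\[
\Phi_j(E_{j-1})\le\Phi_{j+1}(E_j)+n_j(2\varrho_j)^{d-1},
\]
where $n_j$ is the number of obstacles of level $j$ located in $E_j$. Their announcement times satisfy
\begin{equation}\label{eq:times}
u_0-\tfrac54\,2^j<k\le u_0-\tfrac14\,2^j ,
\end{equation}
so $n_j\le m2^j$. Consequently
\[
\Phi_0(E_{-1})\le m(128\beta)^{d-1}\sum_{j=0}^J\nu^{jd}\alpha_j^{1-d}=m(256\beta)^{d-1}Z^d .
\]
For $d=2$ we have $\nu=2^{1/4}$ and $Z^2=O(\sqrt H)$. For $d=3$ we have $Z=J+1$, and for $d\ge4$ we have $Z\le1/(1-\nu)$. Thus $Z^d$ is at most a constant, depending on $d$, times $\omega_d(H)$. For small enough $\epsilon_d$ we get $\Phi_0(E_{-1})<1$. No randomness remains in $\Phi_0$, so it is an integer and equals $0$. As $u_0$ was arbitrary, (a) holds.

\paragraph{Part (b).}
By the same two enlargements, the level $j$ part of $\bar\gamma$ on $E_{j-1}$ is determined by the higher level part on $E_j$ and by the obstacles of level at least $j$ located in $E_j$. The intervals $E_j$ are nested. By induction, $\bar\gamma(u_0)$ is determined by the obstacles of level $j$ located in $E_j$, for $0\le j\le J$. By~\eqref{eq:times}, all of these are announced before $u_0$. In particular $\bar\gamma(0)$ has the value that it takes for the empty list, which is $0$.\qed

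\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound is Theorem~\ref{thm:upper}. Every sequence constructed below has constant minimum value, so the condition involving $\eta^*$ always holds.

\paragraph{Reduction to one episode.}
Suppose we have a finite set $\mathcal F$ of field sequences of equal finite length, called \emph{episodes}, that can be concatenated admissibly in any order after a fixed $f_0$. Suppose also that, for every deterministic law and every choice of past episodes, some next episode forces an error of at least $\varepsilon$ at one of its steps. We claim that $M_*\ge\varepsilon$.

Draw the episodes independently and uniformly. For each fixed seed of a randomised law, each episode forces the error with conditional probability at least $1/|\mathcal F|$. Almost surely, infinitely many do. By Fubini's theorem, some fixed admissible sequence forces the error infinitely often for almost every seed. This proves the claim.

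\paragraph{A bound for every network.}
Let $\lambda=\sqrt{\eta_0/\mu}$ and
\[
f^\pm(u,y)=\tfrac34\mu\|(u,y)\|^2\pm\tfrac12\eta_0\sin(u/\lambda).
\]
The Hessians lie between $\mu I$ and $2\mu I$, so Assumptions~\ref{a:lip}--\ref{a:pl} hold. The two fields differ by at most $\eta_0$ and have the same minimum value. Their minimisers are $(\mp\lambda\xi,0)$, where $3\xi=\cos\xi$, so $\xi>\frac14$. Positions at step $k$ are chosen before $f_k$ is read. Using $f^+$ and $f^-$ as episodes of length one gives
\begin{equation}\label{eq:floor}
M_*^2\ge\frac{\eta_0}{16\mu}.
\end{equation}

\paragraph{Episodes with a hidden trench.}
Let $K_d$ be a large constant, and suppose that the integer $H\ge1$ satisfies
\begin{equation}\label{eq:cond}
\kappa\ge K_dH\big(b(H)\,\omega_d(H)\big)^{2/(d-1)} .
\end{equation}
Choose an agent $i$ with $|\mathcal N^{(i)}(H)|=b(H)$, and set
\[
N=\kappa/C_0^2,\qquad v=N/H,\qquad m=b(H),\qquad\beta=12C_0\sqrt{2/v}.
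\]
For large $K_d$, \eqref{eq:cond} implies both $v\ge\tau_0$ and the hypothesis of Lemma~\ref{lem:evade}. For each of the finitely many paths $\bar\gamma$ in that lemma, put $\gamma(u)=\frac v{12}\bar\gamma(u/v)$. For each $A\in\{4,64\}$, Lemma~\ref{lem:trench} gives an episode
\[
G^A_v,\ G^A_{2v},\ \dots,\ G^A_{Hv},\ G^A_{(H-1)v},\ \dots,\ G^A_0 .
\]
Every episode ends at the same field $B_0$, which we also take as the initial field. Replace each field $G$ by
\[
x\mapsto\frac{\eta_0}{C_0v}\,G\Big(x\sqrt{vL/\eta_0}\Big).
\]
By Lemma~\ref{lem:trench}(a,b), the rescaled fields have constants $L$, $L/(C_0^2N)=\mu$ and $\eta_0$. All concatenations are therefore admissible. We continue in the unscaled coordinates.

\paragraph{Choosing the episode.}
Fix a deterministic law and the past episodes, and number the next steps $k=1,\dots,H$. We define an auxiliary run. At step $k$, the positions are determined by the earlier readings. For each agent of $\mathcal N^{(i)}(H)$ whose position $(u,y)$ has $(k-\frac12)v\le u\le2kv$, announce the obstacle $(u/v,12y/v)$ at time $k-1$. Its lead $\ell=u/v-(k-1)$ lies in $[\frac12,2H]$. By Lemma~\ref{lem:evade}(b), the announcements so far determine $\gamma(kv)$, and hence $B_{kv}$. Give all agents their readings from $B_{kv}+kv/8$, including gradients if these are measured.

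After $H$ steps the whole path $\gamma$ is determined. By Lemma~\ref{lem:evade}(a), each position announced from step $k$ satisfies
\[
\|y-\gamma(u)\|>C_0\sqrt{2v\ell}\ge C_0\,r(u-kv),
\]
because $r(u-kv)^2\le1+v|\ell-1|\le2v\ell$. The unannounced positions of agents in $\mathcal N^{(i)}(H)$ have first coordinate outside the range of $\mathcal K_{kv}$. So, in the auxiliary run, no agent of $\mathcal N^{(i)}(H)$ lies in the closed set $\mathcal K_{kv}$ at step $k$.

Now play the episode $(\gamma,A)$, for either value of $A$. We claim that, after the exchange at step $k$, every agent of $\mathcal N^{(i)}(H-k)$ has the same history as in the auxiliary run. This holds for $k=0$. If it holds for $k-1$, the agents of $\mathcal N^{(i)}(H-k+1)$ take the same positions at step $k$. They obtain the same readings by Lemma~\ref{lem:trench}(c), and so send the same messages. This proves the claim for $k$.

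Thus $x^{(i)}_H$ does not depend on $A$. By Lemma~\ref{lem:trench}(d), for one value of $A$ it is at least $N/80$ from the minimisers of $G^A_N$. Undoing the scaling, \eqref{eq:cond} implies
\begin{equation}\label{eq:H}
M_*^2\ge\frac{\eta_0}{vL}\cdot\frac{N^2}{6400}=\frac{H\eta_0}{6400\,C_0^2\,\mu}.
\end{equation}

\paragraph{Comparison with $T$.}
Let $t$ be the least positive integer $H$ for which~\eqref{eq:cond} fails. Use~\eqref{eq:floor} if $t=1$, and~\eqref{eq:H} with $H=t-1\ge t/2$ otherwise. In both cases
\[
M_*^2\ge\frac{t\,\eta_0}{12800\,C_0^2\,\mu}.
\]
It remains to show that $T\le(1+K_d)\,\Xi\,t$.
\begin{itemize}
\item If $d=2$, then $\kappa<K_2(t\,b(t))^2$, and~\eqref{eq:T} gives $T\le(1+K_2)t$.
\item If $d=3$, then $\kappa<K_3\,t\,b(t)\log_2^3(2t)$, so $T\le(1+K_3)\,t\log_2^3(2t)$. This gives the required bound when $t\le T$, and the bound is immediate when $t>T$.
\item If $d\ge4$, then $\kappa<K_d\,t\,n^{2/(d-1)}$. Since $b(D)=n$, we have $T\le D(1+\kappa n^{-2/(d-1)})\le(1+K_d)Dt$.
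\end{itemize}
The theorem follows with $\underline C_d=1/(12800\,C_0^2(1+K_d))$.\qed

\end{document}
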